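# Optimal error bounds for any regression model using Gaussian processes with gradient information

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expected quadratic loss of an arbitrary regressor when the target function is a Gaussian process (GP) whose kernel is known only through upper bounds on the signal variance and the gradient covariance. Savvides, Luu and Puolamäki (2024) introduced this problem. With $n$ training points, their variance bound can be too large by a factor of order $n$. We give a variance bound, computable in near-linear time, that is exactly the best possible given the distances to the test point. Our main theorem shows that, for every training set in $\mathbb R^p$, it is within a factor $O(\min\{p,\log n\})$ of the worst case over translation-invariant kernels. This order cannot be lowered, and in terms of the dimension alone the sharp factor is $(1+o(1))p$. We also find the smallest distance-based bound on the total loss, give a two-sided probabilistic bound whose width vanishes as data accumulate, and prove the inequality for non-negative kernels conjectured by Savvides et al.

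## 1 INTRODUCTION

Suppose that a regression model $\hat f$ has been fitted and is about to be used at an unlabelled point $\mathbf x^*$. A holdout set tells us its average error, but little about its error at this particular point. A GP prior on the target function gives a pointwise answer, the expected posterior loss. To compute it, however, one has to commit to a kernel and factorise an $n\times n$ matrix.

Savvides et al. (2024) showed that both steps can be avoided. They bound the posterior loss simultaneously for all twice continuously differentiable, translation-invariant kernels with bounded signal variance and gradient covariance. Their bound has two weaknesses. The variance term uses only the nearest training point, so it stays above a positive constant however much data is collected. The bias term is at least half the Euclidean norm of the label vector, so it grows with the sample size.

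In this paper, we replace both terms and determine how much room for improvement remains. Our variance bound uses all the training points, and no smaller function of their distances to $\mathbf x^*$ is valid. A bound that also used the positions of the points could do better, because translation invariance permits extrapolation from distant observations. Our main result measures this possible gain. It is of order $\min\{p,\log n\}$, and it is asymptotic to $p$ when the sample size is unrestricted.

Sect. 2 reviews earlier work. Sect. 3 states the problem and the results, and Sect. 4 compares them with the earlier bounds. Sect. 5 treats non-negative kernels and open questions, and Sect. 6 concludes. The longer proofs are in Appendix A.

## 2 RELATED WORK

The closest work is Savvides et al. (2024), from which we take the setting and the angle inequality of Lemma 1. Our results improve their Theorems 3–5 under the same assumptions.

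For a known kernel, Williams and Vivarelli (2000) bound the posterior variance using one or two neighbours. For an isotropic decreasing kernel $\kappa$ with $N$ training points within distance $\rho$, the variance is at most $\kappa(0)-\kappa(\rho)^2/(\kappa(0)+\sigma^2/N)$ (Lederer et al., 2019, Corollary 3.1; see also Shekhar and Javidi, 2018). This counting argument already yields the convergence rate of our variance bound for random covariates. What we add is the exact optimum over an unknown kernel, together with lower bounds for every training set. Capone et al. (2022) control the posterior mean when the kernel form is known but its length scales are not.

Worst-case prediction over a class of spectra is the subject of robust filtering (Kassam and Poor, 1985). Under a bound on the mean squared derivative, Golubev and Krymova (2013) and Zaytsev and Burnaev (2017) study the minimax interpolation error for noiseless observations on an infinite grid. We treat noisy observations at arbitrary points.

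Our weights are a spherical analogue of the triangular minimax weights for Lipschitz regression (Sacks and Ylvisaker, 1978; Anava and Levy, 2016). Our reduction to rank-one priors follows the idea of a hardest one-dimensional subproblem (Donoho, 1994). The proof of the main theorem uses compactly supported kernels of small curvature (Ehm et al., 2004), random projections (Johnson and Lindenstrauss, 1984), and the reduction from Fourier features to half-spaces (Barron, 1992). Linear growth in the dimension also occurs in a related extremal problem for bump functions represented by ReLU networks (Wojtowytsch, 2022).

## 3 THEORY

### 3.1 Definitions and setting

We observe $y_i=f(\mathbf x_i)+\epsilon_i$ for $i\in[n]$. The points $\mathbf x_i\in\mathbb R^p$ form the *design*, and they may repeat. The errors are independent $N(0,\sigma^2)$ with $\sigma>0$, and $f$ is an independent zero-mean GP with kernel $k$.

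Let $\mathbb G$ be the class of twice continuously differentiable kernels for which $k(\mathbf x,\mathbf x)$ is a constant not exceeding $\tilde\sigma_0^2$ and $E[\nabla f(\mathbf x)\nabla f(\mathbf x)^\top]\preceq\tilde{\mathbf C}$ everywhere. Let $\mathbb F\subset\mathbb G$ consist of the translation-invariant kernels, $k(\mathbf x,\mathbf x')=\kappa(\mathbf x-\mathbf x')$. The class $\mathbb F$ is the one studied by Savvides et al.

We take $\tilde{\mathbf C}$ to be invertible, since otherwise $f$ is constant along its null space, which can be discarded. Divide $f,\hat f,\mathbf y,\sigma$ by $\tilde\sigma_0$, and replace $\mathbf x$ by $\tilde{\mathbf C}^{1/2}(\mathbf x-\mathbf x^*)/\tilde\sigma_0$. We may then assume throughout that
$$\tilde\sigma_0=1,\qquad \tilde{\mathbf C}=\mathbf I,\qquad \mathbf x^*=\mathbf 0.$$
We write $r_i=\|\mathbf x_i\|$ and $t_+=\max\{t,0\}$.

Let $\phi$ be a feature map of $k$. The mean squared error of the linear predictor with weights $\mathbf a$ is
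$$R_k(\mathbf a)=E\big[(f(\mathbf 0)-\mathbf a^\top\mathbf y)^2\big]=\Big\|\phi(\mathbf 0)-\sum_ia_i\phi(\mathbf x_i)\Big\|^2+\sigma^2\|\mathbf a\|^2.\tag{1}$$
Its minimum is the posterior variance $\mathcal V_k$, and at the minimiser $\mathbf a^\top\mathbf y$ is the posterior mean $\bar f_k$. Both depend continuously on the kernel values at $\mathbf 0,\mathbf x_1,\dots,\mathbf x_n$. The expected posterior loss is
$$L_k=\sigma^2+\mathcal V_k+\big(\hat f(\mathbf 0)-\bar f_k\big)^2.$$

**Problem 1.** *Find efficiently computable upper bounds for $\mathcal V^*:=\sup_{k\in\mathbb F}\mathcal V_k$ and for $\sup_{k\in\mathbb F}L_k$, and determine how far they are from optimal.*

### 3.2 Posterior variance bound

The upper bounds use only the following fact about the kernel. It restates Theorem 1 of Savvides et al. (2024), and the proof is their path-length argument.

**Lemma 1.** *For $k\in\mathbb G$, the vectors $\Phi(\mathbf x)=\big(\phi(\mathbf x),\sqrt{1-k(\mathbf x,\mathbf x)}\big)$ have unit length, and the angle between $\Phi(\mathbf 0)$ and $\Phi(\mathbf x)$ is at most $\|\mathbf x\|$.*

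*Proof.* A twice continuously differentiable kernel has a continuously differentiable feature map (Steinwart and Christmann, 2008, Lemma 4.34). The last coordinate of $\Phi$ is constant, so the path $t\mapsto\Phi(t\mathbf x)$, $0\le t\le1$, has squared speed $\mathbf x^\top E[\nabla f\nabla f^\top]\mathbf x\le\|\mathbf x\|^2$. It lies on the unit sphere, so its length bounds the angle between its endpoints. □

Put $c_i=\cos(\min\{r_i,\pi/2\})$ and $s_i=\sin(\min\{r_i,\pi/2\})$, and define
$$Q(z)=1+z^2+\sigma^{-2}\sum_{i=1}^n(c_i-zs_i)_+^2.$$
This function is strictly convex and differentiable, with $Q'(0)\le0$. It therefore has a unique minimiser $z_*\ge0$. Our bound and its associated weights are
$$\hat{\mathcal V}=\frac1{Q(z_*)},\qquad w_i=\frac{\hat{\mathcal V}}{\sigma^2}(c_i-z_*s_i)_+.\tag{2}$$
The substitution $z=\cot h$ gives the equivalent form
$$\hat{\mathcal V}=\max_{0<h\le\pi/2}\ \frac{\sin^2h}{1+\sigma^{-2}\sum_i\sin^2\big((h-r_i)_+\big)}.\tag{3}$$
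We denote the maximiser by $h_*$, so that $z_*=\cot h_*$.

**Theorem 1.** *For every design and every $k\in\mathbb G$, we have $\mathcal V_k\le R_k(\mathbf w)\le\hat{\mathcal V}$.*

The proof is in Appendix A.1. The bound is exact in two senses (Appendix A.2).

**Theorem 2.**

1. *For every design, $\sup_{k\in\mathbb G}\mathcal V_k=\hat{\mathcal V}$.*
2. *If $p\ge2$, then for every list $r_1,\dots,r_n\ge0$ there are a design with these distances and a kernel $k\in\mathbb F$ such that $\mathcal V_k=\hat{\mathcal V}$.*

Item 2 shows that no smaller function of the distances bounds $\mathcal V^*$. It does not say how tight the bound is on a given design. To answer that question, fix $\sigma$ and define
$$\Gamma(p,n)=\sup_{\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p}\ \frac{\hat{\mathcal V}}{\mathcal V^*}.$$
The following is our main result.

**Theorem 3.**

1. *For all $p,n\ge1$ and all $\sigma>0$,*
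$$1\le\Gamma(p,n)\le\min\Big\{\big(\sqrt{p+2}+\sqrt2\big)^2,\ 64\log(2n)+80\Big\}.$$
2. *For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that $\Gamma(p,n)\ge(1-\varepsilon)p$ whenever $p\ge K_\varepsilon$ and $n\ge(1+\sigma^2)e^{K_\varepsilon p}$.*
3. *There is an absolute constant $c>0$ such that $\Gamma(p,n)\ge c\min\{p,\log(2n)\}$ for all $p,n\ge1$ and all $\sigma\le1$.*

*In particular, $\sup_n\Gamma(p,n)=(1+o(1))p$ as $p\to\infty$, uniformly in $\sigma$.*

For Item 1 (Appendix A.3), we build a kernel in $\mathbb F$ under which $f(\mathbf 0)$ is uncorrelated with every observation beyond distance $\sin h_*$. For Items 2 and 3 (Appendix A.4), we place $e^{O(p)}$ points outside a ball of small radius $\eta$. Distances alone cannot certify a variance below $\sin^2\eta$ for this design. Yet one set of signed weights predicts $f(\mathbf 0)$ with mean squared error at most about $\eta^2/p$, for all $k\in\mathbb F$ at once.

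Together, Theorems 2 and 3 have three consequences:

- No bound valid on $\mathbb F$, whatever its computational cost, improves on $\hat{\mathcal V}$ by more than the factor in Item 1 on any design.
- For $p\ge2$, every bound that depends only on the distances loses the factors in Items 2 and 3 on some design.
- $\Gamma(p,n)$ is exactly the largest factor by which assuming translation invariance can reduce the worst-case posterior variance.

### 3.3 Squared bias and total loss bounds

We bound the variance and the squared bias jointly, since different kernels may maximise them. Let $S(t)=\sin(\max\{-\pi/2,\min\{t,\pi/2\}\})$. For $0\le h\le\pi/2$, define the box
$$B_h=\prod_{i=1}^n\big[S(h-r_i),\,S(h+r_i)\big].$$
For $\mathbf g\in B_h$, put
$$v(h,\mathbf g)=\frac{\sigma^2\sin^2h}{\sigma^2+\|\mathbf g\|^2},\qquad m(h,\mathbf g)=\frac{\mathbf g^\top\mathbf y\,\sin h}{\sigma^2+\|\mathbf g\|^2}.$$
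These are the posterior variance and mean under the rank-one prior $f(\mathbf 0)=\xi\sin h$, $f(\mathbf x_i)=\xi g_i$, where $\xi\sim N(0,1)$. Our bound on the total loss is
$$U=\sigma^2+\max_{0\le h\le\pi/2,\ \mathbf g\in B_h}\Big\{v(h,\mathbf g)+\big(\hat f(\mathbf 0)-m(h,\mathbf g)\big)^2\Big\}.\tag{4}$$

To state its optimality, fix $p\ge2$. Call a function $U'$ of $\sigma$, $\hat f(\mathbf 0)$ and a finite list of pairs $(r_i,y_i)$ a *distance-based bound* if

- $L_k\le U'$ for every $k\in\mathbb F$ and every design with those distances, and
- appending a pair $(r,0)$ with $r\ge\pi$ never increases $U'$.

The second condition says that a remote observation equal to the prior mean does no harm. The total bound from Theorems 4 and 5 of Savvides et al. is distance-based. Indeed, such an observation leaves $\|\mathbf y\|$ unchanged and only adds a term to each of their minima.

**Theorem 4.**

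1. *For every data set, every regressor and every $k\in\mathbb G$, we have $L_k\le U$.*
2. *The maximum in Eq. (4) is attained with $\mathbf g$ equal to the coordinatewise projection of $\lambda\mathbf y$ onto $B_h$, for some $\lambda\in\mathbb R$.*
3. *$U$ is a distance-based bound, and $U\le U'$ for every distance-based bound $U'$.*

The proof is in Appendix A.5. The bound $U$ covers all label vectors, including those that are very unlikely under the kernel. When the labels come from the model, Theorem 1 gives a much smaller, two-sided bound.

**Theorem 5.** *Fix the design, and let $\mathbf y$ be generated by the model with an unknown $k\in\mathbb G$. Let $0<\gamma<1$ and $\beta=\sqrt{2\log(2/(1-\gamma))}$. With probability at least $\gamma$,*
$$\Big|\sqrt{L_k-\sigma^2}-\big|\hat f(\mathbf 0)-\mathbf w^\top\mathbf y\big|\Big|\le\beta\sqrt{\hat{\mathcal V}}$$
*holds simultaneously for all regressors, including those fitted to $\mathbf y$.*

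*Proof.* The variable $Z=\bar f_k-\mathbf w^\top\mathbf y$ is centred Gaussian. By orthogonality, its variance is $\tau^2=R_k(\mathbf w)-\mathcal V_k$. Thus $|Z|\le\beta\tau$ with probability at least $\gamma$. On this event, since $\beta>1$,
$$E\big[(f(\mathbf 0)-\mathbf w^\top\mathbf y)^2\mid\mathbf y\big]=\mathcal V_k+Z^2\le\beta^2R_k(\mathbf w)\le\beta^2\hat{\mathcal V}.$$
Since $L_k-\sigma^2=E[(f(\mathbf 0)-\hat f(\mathbf 0))^2\mid\mathbf y]$, the claim follows from the triangle inequality in $L^2$ of the posterior. □

## 4 COMPARISON WITH EARLIER BOUNDS

All comparisons in this section are analytical.

**Variance.** Let $r_{(N)}$ be the $N$-th smallest distance, and put $\theta_N=\min\{r_{(N)},\pi/2\}$. Keeping only the $N$ nearest points and moving them to distance $r_{(N)}$ can only lower $Q$ on $[0,\infty)$. Minimising the resulting function gives
$$\hat{\mathcal V}\le\frac{\sin^2\theta_N+\sigma^2/N}{1+\sigma^2/N}\qquad\text{for every }N\in[n].\tag{5}$$
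For $N=1$, the right side is the variance bound of Savvides et al. For general $N$, it is the expression of Lederer et al. with the cosine in place of the kernel.

The $N=1$ bound is never below $\sigma^2/(1+\sigma^2)$. If all the training points lie at the test point, it exceeds $\mathcal V^*=\hat{\mathcal V}=\sigma^2/(n+\sigma^2)$ by the factor $(n+\sigma^2)/(1+\sigma^2)$.

**Random covariates.** Fix $p$ and $\sigma$, and draw the covariates independently from a density bounded below near the test point. Then $r_{(N)}=O_P((N/n)^{1/p})$. Taking $N\asymp n^{2/(p+2)}$ in Eq. (5) gives $\hat{\mathcal V}=O_P(n^{-2/(p+2)})$.

**Total loss.** By Theorem 4, $U$ never exceeds the total bound of Savvides et al., which is at least $\|\mathbf y\|^2/4$. On $B_h$ we have $v\le\hat{\mathcal V}$ by Eq. (3), and $|m|\le\|\mathbf y\|\sqrt v/\sigma$ by the Cauchy–Schwarz inequality. Hence
$$U\le\sigma^2+\hat{\mathcal V}+\Big(|\hat f(\mathbf 0)|+\|\mathbf y\|\sqrt{\hat{\mathcal V}}/\sigma\Big)^2.$$
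For random covariates as above, bounded predictions and $\|\mathbf y\|^2\asymp n$, the improvement is at least of order $n^{2/(p+2)}$. Under the model, Theorem 5 determines $\sqrt{L_k-\sigma^2}$ to within $O_P(n^{-1/(p+2)})$. Unlike Theorem 7 of Savvides et al., it does not assume that the posterior coefficient vector has a uniformly random direction.

**Scalability.** Once the distances are known, $\hat{\mathcal V}$ and $\mathbf w$ take $O(n\log n)$ operations, because $Q'$ is increasing and piecewise linear with at most $n$ breakpoints.

To evaluate Eq. (4) conservatively, restrict $h$ to multiples of $\delta=\pi/(2J)$ and enlarge each $r_i$ by $\delta$. The enlarged box at the next grid point above $h$ contains $B_h$. The objective is convex in $\sin h$ and does not depend on $\mathbf g$ at $h=0$. The result therefore lies between $U$ and the value of $U$ for the enlarged distances.

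The proof of Item 2 of Theorem 4 also applies on this grid. At each grid point, the objective is piecewise rational in $\lambda$, with bounded degree and at most $2n$ breakpoints. The total cost is $O(Jn\log n)$, counting root finding for a polynomial of bounded degree as one operation.

## 5 DISCUSSION & FUTURE WORK

**Non-negative kernels.** Savvides et al. (2024, Sect. 5) conjectured a stronger form of their cosine inequality for non-negative kernels. We prove it in Appendix A.6. Its infinitesimal form compares the second and fourth moments of a distribution with a non-negative characteristic function, a question studied by Dreier (1998).

**Theorem 6.** *If $k\in\mathbb F$ satisfies $\kappa(\mathbf 0)=1$ and $\kappa\ge0$, then*
$$\kappa(\mathbf x)\ge\cos^2\big(\|\mathbf x\|/\sqrt2\big)\qquad\text{for }\|\mathbf x\|\le\pi/\sqrt2.$$
*For a unit vector $\mathbf u$, the kernel $\kappa(\mathbf x)=\cos^2(\mathbf u^\top\mathbf x/\sqrt2)$ gives equality along $\mathbf u$.*

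For any non-negative $k\in\mathbb F$, apply Theorem 6 to $\kappa+1-\kappa(\mathbf 0)$. The angle between $\Phi(\mathbf 0)$ and $\Phi(\mathbf x_i)$ is then at most
$$r_i'=\arccos\Big(\cos^2\big(\min\{r_i/\sqrt2,\pi/2\}\big)\Big).$$
Our upper bounds use only these angles. Theorem 1, Item 1 of Theorem 4 and Theorem 5 therefore hold for such kernels with $r_i'$ in place of $r_i$.

**The logarithmic regime.** Theorem 3 gives the sharp leading constant in terms of $p$, but only the order in terms of $\log n$. We do not know the best constant there.

**The bias on a given design.** The optimality of $U$ is relative to distance-based bounds, and its proof adds remote points to the design. We do not claim an analogue of Theorem 3 for the bias. Bounds that use the relative positions of the points may be considerably smaller.

## 6 CONCLUSION

Given only the distances to the test point, the worst-case posterior variance is the solution of a one-dimensional convex problem. Knowing the whole design improves on it by a factor of order at most $\min\{p,\log n\}$, and some designs attain this order. The same geometry gives the smallest distance-based bound on the loss of an arbitrary regressor and, under the model, a consistent two-sided bound.

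## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* Write $z=z_*$ and $b_i=(c_i-zs_i)_+$. The equation $Q'(z)=0$ reads $\sigma^{-2}\sum_is_ib_i=z$. The definition of $Q$ gives $\sum_iw_ib_i=1-\hat{\mathcal V}(1+z^2)$. Since $c_i=b_i+zs_i$ whenever $w_i>0$, we obtain
$$\sum_iw_is_i=\hat{\mathcal V}z,\qquad\sum_iw_ic_i=1-\hat{\mathcal V},\qquad\sigma^2\|\mathbf w\|^2=\hat{\mathcal V}-\hat{\mathcal V}^2(1+z^2).\tag{6}$$

We next show that $\sum_iw_i\le1$. If $w_i>0$, then $zs_i<c_i\le1$, so $z(1-c_i)\le zs_i^2\le s_i$. For $z>0$, the first identity in Eq. (6) now gives $\sum_iw_i(1-c_i)\le\hat{\mathcal V}$. For $z=0$ this sum vanishes, because $0\le1-c_i\le s_i$. Adding the second identity proves the claim.

Let $\vartheta_i$ be the angle between $\Phi(\mathbf 0)$ and $\Phi(\mathbf x_i)$. If $w_i>0$, then $\vartheta_i\le r_i<\pi/2$ by Lemma 1. The component of $\Phi(\mathbf 0)-\sum_iw_i\Phi(\mathbf x_i)$ along $\Phi(\mathbf 0)$ therefore satisfies
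$$0\le1-\sum_iw_i\cos\vartheta_i\le1-\sum_iw_ic_i=\hat{\mathcal V}.$$
The orthogonal component has norm at most $\sum_iw_i\sin\vartheta_i\le\hat{\mathcal V}z$. Dropping the last coordinate of $\Phi$ cannot increase a norm, so Eqs. (1) and (6) give
$$R_k(\mathbf w)\le\hat{\mathcal V}^2(1+z^2)+\sigma^2\|\mathbf w\|^2=\hat{\mathcal V}.\qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* For a function $t:\mathbb R^p\to\mathbb R$, consider $f=\xi_1\cos t+\xi_2\sin t$, where $\xi_1,\xi_2$ are independent standard normal variables. Its kernel is $\cos(t(\mathbf x)-t(\mathbf x'))$. This kernel belongs to $\mathbb G$ if $t$ is smooth with $\|\nabla t\|\le1$, and to $\mathbb F$ if $t$ is also linear.

Suppose that $t(\mathbf 0)=0$ and $t(\mathbf x_i)=t_i:=\min\{r_i,h_*\}$. Then $f(\mathbf 0)=\xi_1$. Taking a Schur complement in the $2\times2$ posterior precision matrix of $(\xi_1,\xi_2)$ gives
$$\frac1{\mathcal V_k}=\min_{z\in\mathbb R}\Big\{1+z^2+\sigma^{-2}\sum_i(\cos t_i-z\sin t_i)^2\Big\}.$$
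At $z=z_*$, the expression $\cos t_i-z\sin t_i$ equals $c_i-z_*s_i>0$ if $r_i<h_*$, and it vanishes otherwise. The quadratic therefore has the same value and derivative at $z_*$ as $Q$. Its minimum is thus $Q(z_*)$, and $\mathcal V_k=\hat{\mathcal V}$.

For Item 1, take $t(\mathbf x)=\min\{\|\mathbf x\|,h_*\}$. Its mollifications are smooth and 1-Lipschitz, and they converge to it uniformly. The corresponding posterior variances converge to $\hat{\mathcal V}$, and Theorem 1 gives the reverse inequality.

For Item 2, let $t$ be the first coordinate and take $\mathbf x_i=\big(t_i,\sqrt{r_i^2-t_i^2},0,\dots,0\big)$. □

### A.3 Proof of Theorem 3, Item 1

We begin with two auxiliary lemmas. Put $s=\sin h_*$ and $\Lambda_q=(\sqrt{q+2}+\sqrt2)^2$.

**Lemma 2.** *If $k\in\mathbb F$ satisfies $\kappa(\mathbf 0)>0$ and $|\kappa(\mathbf x_i)|\le\sqrt{\kappa(\mathbf 0)}\,(s-r_i)_+$ for all $i$, then $\mathcal V_k\ge\kappa(\mathbf 0)\hat{\mathcal V}/s^2$.*

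*Proof.* Let $u=\kappa/\sqrt{\kappa(\mathbf 0)}$. Project the vector in Eq. (1) onto $\phi(\mathbf 0)$ and apply the Cauchy–Schwarz inequality. For every $\mathbf a$, this gives
$$R_k(\mathbf a)\ge\Big(u(\mathbf 0)-\sum_ia_iu(\mathbf x_i)\Big)^2+\sigma^2\|\mathbf a\|^2\ge\frac{\kappa(\mathbf 0)}{1+\sigma^{-2}\sum_iu(\mathbf x_i)^2}.$$
The sine is 1-Lipschitz, so $|u(\mathbf x_i)|\le(s-r_i)_+\le\sin((h_*-r_i)_+)$. The claim follows from Eq. (3). □

**Lemma 3.** *For every $q\ge1$ there is a twice continuously differentiable positive definite function $\kappa_q$ on $\mathbb R^q$ with Hessian $-\mathbf I$ at the origin, such that*
$$\kappa_q(\mathbf 0)=s^2/\Lambda_q,\qquad|\kappa_q(\mathbf x)|\le\sqrt{\kappa_q(\mathbf 0)}\,(s-\|\mathbf x\|)_+.$$

*Proof.* Let $\alpha=1+\sqrt{(q+2)/2}>2$ and $\psi(\mathbf x)=(1-4\|\mathbf x\|^2)_+^{\alpha/2}$. This function is continuously differentiable. Hence $g=\psi*\psi/\|\psi\|_2^2$ is twice continuously differentiable, radial and positive definite. It equals 1 at the origin and vanishes for $\|\mathbf x\|\ge1$. In polar coordinates, with $\mathrm B$ the beta function,
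$$-\Delta g(\mathbf 0)=\frac{\|\nabla\psi\|_2^2}{\|\psi\|_2^2}=4\alpha^2\,\frac{\mathrm B(q/2+1,\alpha-1)}{\mathrm B(q/2,\alpha+1)}=\frac{q\alpha(q+2\alpha)}{\alpha-1}=q\Lambda_q.$$
By symmetry, the Hessian of $g$ at the origin is $-\Lambda_q\mathbf I$. For every unit vector $\mathbf u$, the Cauchy–Schwarz inequality gives $|\partial_{\mathbf u}g|\le\|\partial_{\mathbf u}\psi\|_2/\|\psi\|_2=\sqrt{\Lambda_q}$.

Set $\kappa_q(\mathbf x)=(s^2/\Lambda_q)g(\mathbf x/s)$. Then $\kappa_q/\sqrt{\kappa_q(\mathbf 0)}$ is 1-Lipschitz and vanishes for $\|\mathbf x\|\ge s$, which gives the stated inequality. □

*Proof of Item 1.* Theorem 1 gives $\Gamma\ge1$. The kernel $\kappa_p$ belongs to $\mathbb F$, so Lemma 2 gives $\Gamma\le\Lambda_p$.

For the logarithmic bound, let $q=\lceil4\log(2n)\rceil$, and let $\Pi$ be a $q\times p$ matrix with independent $N(0,1/q)$ entries. Let $\mathcal E$ be the event that $2\|\Pi\mathbf x_i\|\ge r_i$ for all $i$. The Chernoff bound gives
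$$P(\chi_q^2<q/4)\le(e^{3/4}/4)^{q/2}\le e^{-q/4}\le\frac1{2n},$$
so $P(\mathcal E)\ge1/2$. Define
$$\kappa(\mathbf x)=\tfrac14E\big[\mathbf 1_{\mathcal E}\,\kappa_q(2\Pi\mathbf x)\big].$$
This function is positive definite, and it is twice continuously differentiable by dominated convergence. Its gradient covariance is $E[\mathbf 1_{\mathcal E}\Pi^\top\Pi]\preceq E[\Pi^\top\Pi]=\mathbf I$. Moreover, $\kappa(\mathbf 0)=P(\mathcal E)\kappa_q(\mathbf 0)/4$ lies in $[s^2/(8\Lambda_q),1]$. The kernel therefore belongs to $\mathbb F$.

By the definition of $\mathcal E$,
$$|\kappa(\mathbf x_i)|\le\tfrac14P(\mathcal E)\sqrt{\kappa_q(\mathbf 0)}\,(s-r_i)_+\le\sqrt{\kappa(\mathbf 0)}\,(s-r_i)_+.$$
Lemma 2 now gives $\Gamma\le8\Lambda_q\le16(q+4)\le64\log(2n)+80$. □

### A.4 Proof of Theorem 3, Items 2 and 3

For a signed measure $W$, write $\|W\|$ for its total variation and $\widehat W(\boldsymbol\omega)=\int e^{\mathrm i\boldsymbol\omega^\top\mathbf x}\,dW(\mathbf x)$. The next lemma constructs prediction weights for a continuum of observations.

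**Lemma 4.** *Fix $0<\eta\le1/4$. For every sufficiently large even $p$, there is a signed measure $W$ on $\{\mathbf x\in\mathbb R^p:1\le\|\mathbf x\|\le2\}$ such that*
$$\|W\|\le(3e^{1/\eta})^p,\qquad|1-\widehat W(\boldsymbol\omega)|\le e^{3\eta}\|\boldsymbol\omega\|/p\quad\text{for all }\boldsymbol\omega\in\mathbb R^p.$$

*Proof.* Put $q=p/2$ and $\nu=p-1$.

**Step 1: a profile that is flat at the origin.** Define
$$G(\rho)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(\rho\sin\theta)\,\frac{\sin\nu\theta}{\sin\theta}\,d\theta.$$
The factor $\sin\nu\theta/\sin\theta=\sum_{|l|<q}e^{2\mathrm il\theta}$ is a Dirichlet kernel. The normalised integral against it returns the value at $\theta=0$ of any polynomial in $\sin^2\theta$ of degree less than $q$. Apply this to the Taylor polynomial of $\cos(\rho\sin\theta)$ of degree $p-2$ in $\rho$. The remainder is at most $|\rho\sin\theta|^p/p!$ in absolute value, so
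$$|1-G(\rho)|\le\rho^p/p!\le(e\rho/p)^p\qquad(\rho\ge0).\tag{7}$$

**Step 2: smoothing.** Let $\lambda$ be a random variable with an infinitely differentiable density supported in $[1,e^\eta]$, chosen independently of $p$. Put $H(\rho)=E\,G(\lambda\rho)$ and $\chi(v)=E\cos(\lambda v)$. The function $\chi$ is a Schwartz function. With $u_\nu=\nu\sin(u/\nu)$, the substitution $\theta=u/\nu$ gives
$$H(\nu t)=\frac1\pi\int_{|u|\le\nu\pi/2}\chi(tu_\nu)\,\frac{\sin u}{u_\nu}\,du.$$
On the range of integration, $|u_\nu|\ge2|u|/\pi$. For $t\ge1/8$, the integrand is therefore bounded by $C_\eta/(1+u^2)$, uniformly in $t$ and $\nu$. For each fixed $u\ne0$, as $\nu\to\infty$,
$$\sup_{t>0}|\chi(tu_\nu)-\chi(tu)|\le\sup_v|v\chi'(v)|\cdot|\log(u_\nu/u)|\longrightarrow0.$$
Dominated convergence now shows that, uniformly in $t\ge1/8$,
$$H(\nu t)\longrightarrow\frac1\pi\int_{\mathbb R}\chi(tu)\frac{\sin u}u\,du=P(\lambda t<1).$$
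The last equality is Lévy's inversion formula. Since $P(\lambda t\ge1)\le e^\eta t$, we get $|1-H(\nu t)|\le(e^\eta+o(1))t$ uniformly in $t\ge1/8$.

For $0\le t<1/8$ and $p\ge4$, Eq. (7) and $e^{1+\eta}<4$ give $|1-H(\nu t)|\le(4t)^p\le t$. Thus, for all large even $p$,
$$|1-H(\rho)|\le e^{2\eta}\rho/p\qquad(\rho\ge0).\tag{8}$$

**Step 3: realisation by a measure outside the unit ball.** Let $\Omega_j(\|\boldsymbol\omega\|)$ be the Fourier transform of the uniform probability measure on the unit sphere in $\mathbb R^{2j}$. With $(j)_l$ the rising factorial,
$$\Omega_j(\rho)=\frac{\int_{-\pi/2}^{\pi/2}\cos(\rho\sin\theta)\cos^{2j-2}\theta\,d\theta}{\int_{-\pi/2}^{\pi/2}\cos^{2j-2}\theta\,d\theta}=\sum_{l\ge0}\frac{(-\rho^2/4)^l}{l!\,(j)_l}.$$
We have $\sin\nu\theta/\sin\theta=\mathsf U_{p-2}(\cos\theta)$, where the Chebyshev polynomial $\mathsf U_{p-2}$ is even. The recurrence $\mathsf U_{l+1}(x)=2x\mathsf U_l(x)-\mathsf U_{l-1}(x)$ bounds the absolute sum of its coefficients by $3^p$. Hence $G$ is a linear combination of $\Omega_1,\dots,\Omega_q$ whose coefficients have absolute sum at most $3^p$.

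Let $D=\rho\,d/d\rho$. The power series shows that $\Omega_j=(1+D/(2j))\Omega_{j+1}$. Put $\delta=\eta/q$, and define the dilation and averaging operators
$$T_\tau F(\rho)=F(e^\tau\rho),\qquad A=\frac1\delta\int_0^\delta T_\tau\,d\tau.$$
These operators commute with each other and with $D$, and $AD=(T_\delta-1)/\delta$. Consequently, for $1\le j\le q$,
$$A^{q-1}\Omega_j=A^{j-1}\prod_{l=j}^{q-1}\Big(A+\frac{T_\delta-1}{2l\delta}\Big)\Omega_q.$$
The right side is a signed mixture of the functions $T_\tau\Omega_q$ with $0\le\tau\le\eta$. The total variation of the mixing measure is at most
$$\prod_{l=1}^{q-1}\Big(1+\frac q{l\eta}\Big)\le\frac{(p/\eta)^{q-1}}{(q-1)!}\le e^{p/\eta}.$$

The function $\Omega_q(R\|\boldsymbol\omega\|)$ is the Fourier transform of the uniform probability measure on the sphere of radius $R$ in $\mathbb R^p$. Hence $(A^{q-1}H)(\|\boldsymbol\omega\|)=\widehat W(\boldsymbol\omega)$, where $W$ is a signed mixture of such measures with radii in $[1,e^{2\eta}]\subset[1,2]$, and $\|W\|\le3^pe^{p/\eta}$. Finally, $A^{q-1}$ is an average of dilations by factors at most $e^\eta$, so Eq. (8) gives the required inequality. □

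To pass to a finite design, we use the Vapnik–Chervonenkis bound (Vershynin, 2018, Theorem 8.3.23) for half-spaces, which have VC dimension $p+1$.

**Lemma 5.** *There is an absolute constant $c_0$ such that the empirical measure $P_N$ of $N$ independent draws from any probability measure $P$ on $\mathbb R^p$ satisfies*
$$E\sup_{\mathcal H}|P_N(\mathcal H)-P(\mathcal H)|\le c_0\sqrt{(p+1)/N},$$
*where $\mathcal H$ ranges over open half-spaces.*

*Proof of Items 2 and 3.* Take $\eta$, $p$ and $W$ as in Lemma 4. Using Lemma 5, replace each of the positive and negative parts of $W$ by $N$ equal atoms with the same total mass. This gives $W'=\sum_{i=1}^{2N}a_i\delta_{\mathbf z_i}$ with
$$1\le\|\mathbf z_i\|\le2,\qquad\|\mathbf a\|^2\le\frac{\|W\|^2}N,\qquad\sup_{\mathcal H}|(W'-W)(\mathcal H)|\le c_0\|W\|\sqrt{\frac{p+1}N}.$$
For a unit vector $\mathbf u$ and $\|\mathbf x\|\le2$,
$$e^{\mathrm i\rho\mathbf u^\top\mathbf x}=e^{-2\mathrm i\rho}+\int_{-2}^2\mathrm i\rho e^{\mathrm i\rho t}\,\mathbf 1\{\mathbf u^\top\mathbf x>t\}\,dt.$$
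Integrating against $W'-W$, which has total mass zero, yields
$$|\widehat{W'}(\boldsymbol\omega)-\widehat W(\boldsymbol\omega)|\le4c_0\|W\|\sqrt{(p+1)/N}\,\|\boldsymbol\omega\|.$$
Since $\|W\|\le(3e^{1/\eta})^p$, there is a constant $K'$, depending only on $\eta$, such that $N=\lceil(1+\sigma^2)e^{K'p}\rceil$ ensures
$$|1-\widehat{W'}(\boldsymbol\omega)|\le e^{4\eta}\|\boldsymbol\omega\|/p\quad\text{for all }\boldsymbol\omega,\qquad\sigma^2\|\mathbf a\|^2\le\eta^3/p.$$

Choose the design $\mathbf x_i=\eta\mathbf z_i$. By Bochner's theorem, every $k\in\mathbb F$ has the form $\kappa=\widehat\mu$ for a finite non-negative measure $\mu$. Its gradient covariance is $\int\boldsymbol\omega\boldsymbol\omega^\top d\mu\preceq\mathbf I$, so $\int\|\boldsymbol\omega\|^2d\mu\le p$. Therefore
$$\mathcal V_k\le R_k(\mathbf a)=\int|1-\widehat{W'}(\eta\boldsymbol\omega)|^2\,d\mu(\boldsymbol\omega)+\sigma^2\|\mathbf a\|^2\le\frac{\eta^2(e^{8\eta}+\eta)}p.$$
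All the distances are at least $\eta$, so taking $h=\eta$ in Eq. (3) gives $\hat{\mathcal V}\ge\sin^2\eta$. Hence
$$\frac{\hat{\mathcal V}}{\mathcal V^*}\ge\frac{\sin^2\eta}{\eta^2(e^{8\eta}+\eta)}\,p.\tag{9}$$
The coefficient of $p$ tends to 1 as $\eta\to0$.

Both estimates behind Eq. (9) remain true if we add further points at distance $\eta$ and give them zero weight. They also remain true if the design is embedded in a higher dimension, because the restriction of a kernel in $\mathbb F$ to a subspace is again in the class. Choosing $\eta$ small, and using dimension $p-1$ when $p$ is odd, proves Item 2.

For Item 3, let $K=\max\{1,K_{1/2}\}$ and $d=\min\{p,\lfloor\log(n/2)/K\rfloor\}$. If $d\ge K$, embedding the $d$-dimensional construction gives $\Gamma(p,n)\ge d/2$, which is at least a constant multiple of $\min\{p,\log(2n)\}$. Otherwise this minimum is bounded by an absolute constant, and $\Gamma\ge1$ suffices. □

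### A.5 Proof of Theorem 4

*Proof of Item 1.* We show that $(\mathcal V_k,\bar f_k)=(v(h,\mathbf g),m(h,\mathbf g))$ for some feasible $(h,\mathbf g)$. Let $\mathbf a$ minimise Eq. (1), and put $\mathbf e=\phi(\mathbf 0)-\sum_ia_i\phi(\mathbf x_i)$. The normal equations give
$$\langle\mathbf e,\phi(\mathbf x_i)\rangle=\sigma^2a_i,\qquad\langle\mathbf e,\phi(\mathbf 0)\rangle=\|\mathbf e\|^2+\sigma^2\|\mathbf a\|^2=\mathcal V_k.$$
If $\mathbf e=0$, then $\mathbf a=\mathbf 0$ and $\mathcal V_k=\bar f_k=0$, so $h=0$ works.

Otherwise, define $h\in(0,\pi/2]$ and $\mathbf g$ by $\sin h=\mathcal V_k/\|\mathbf e\|$ and $g_i=\sigma^2a_i/\|\mathbf e\|$. These are the inner products of the unit vector $(\mathbf e/\|\mathbf e\|,0)$ with $\Phi(\mathbf 0)$ and $\Phi(\mathbf x_i)$. Lemma 1 and the triangle inequality for angles give $|\arcsin g_i-h|\le r_i$, so $\mathbf g\in B_h$. Moreover,
$$\sigma^2+\|\mathbf g\|^2=\sigma^2\mathcal V_k/\|\mathbf e\|^2.$$
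Substitution gives $v(h,\mathbf g)=\mathcal V_k$ and $m(h,\mathbf g)=\mathbf a^\top\mathbf y=\bar f_k$. □

*Proof of Item 2.* Let $(h,\mathbf g)$ be a maximiser, which exists by compactness, and let $(v,m)$ be its values. If $h=0$, the objective does not depend on $\mathbf g$, and we may take $\lambda=0$.

Suppose that $h>0$. Put $b=2(m-\hat f(\mathbf 0))$ and $M=v+bm$. For any feasible values $(v',m')$, maximality gives
$$v'+bm'+(m'-m)^2\le M.$$
The feasible values $(0,0)$ show that $M\ge m^2$. If $m=0$, then $M=v>0$, so $M>0$ in every case.

Now keep $h$ fixed and multiply $v'+bm'\le M$ by $\sigma^2+\|\mathbf g'\|^2$. For all $\mathbf g'\in B_h$,
$$\sigma^2\sin^2h+b\sin h\;\mathbf y^\top\mathbf g'-M(\sigma^2+\|\mathbf g'\|^2)\le0,$$
with equality at $\mathbf g'=\mathbf g$. Thus $\mathbf g$ minimises $\|\mathbf g'-\lambda\mathbf y\|^2$ over $B_h$, where $\lambda=b\sin h/(2M)$. □

*Proof of Item 3.* An appended pair $(r,0)$ with $r\ge\pi$ contributes the interval $[-1,1]$ to every box. By Item 2, some maximiser has a zero in the new coordinate, so $U$ is unchanged. Together with Item 1, this shows that $U$ is distance-based.

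Let $U'$ be any distance-based bound, and let $(h,\mathbf g)$ attain Eq. (4). Choose $\ell_i\in[h-r_i,h+r_i]$ with $\sin\ell_i=g_i$. In a coordinate plane, place
$$\mathbf x_i=\Big(\ell_i-h,\ \sqrt{r_i^2-(\ell_i-h)^2}\Big),$$
and append $N$ observations with label zero at $(-h,\pi)$. Writing $x^{(1)}$ for the first coordinate, consider
$$f(\mathbf x)=\xi_1\sin(h+x^{(1)})+\xi_2\cos(h+x^{(1)}),$$
where $\xi_1,\xi_2$ are independent standard normal variables. Its kernel $\kappa(\mathbf x)=\cos x^{(1)}$ belongs to $\mathbb F$. For every $N$, its posterior loss is therefore at most the value of $U'$ on the original list.

The appended observations measure only $\xi_2$. Given them, $\xi_2\sim N(0,\sigma^2/(\sigma^2+N))$, independently of $\xi_1\sim N(0,1)$. As $N\to\infty$, this conditional prior converges to the rank-one prior $f(\mathbf 0)=\xi_1\sin h$, $f(\mathbf x_i)=\xi_1g_i$. The posterior variance and mean thus converge to $v(h,\mathbf g)$ and $m(h,\mathbf g)$, and the posterior loss converges to $U$. Hence $U\le U'$. □

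### A.6 Proof of Theorem 6

*Proof.* Write $\mathbf x=t(\pi/\sqrt2)\mathbf u$ with $\|\mathbf u\|=1$. The cases $t=0$ and $t=1$ are immediate, so let $0<t<1$. Draw $\boldsymbol\omega$ from the spectral measure of $\kappa$, which is a probability measure, and put $Z=(\pi/\sqrt2)\mathbf u^\top\boldsymbol\omega$. Then
$$EZ^2\le\pi^2/2,\qquad E\cos Z\ge0,\qquad\kappa(\mathbf x)=E\cos(tZ).$$
Define
$$a=\frac{t\sin\pi t}{2\pi},\qquad b=\frac{1-\cos\pi t-a\pi^2}2=\frac{\sin\pi t}2\Big(\tan\frac{\pi t}2-\frac{\pi t}2\Big).$$
Both numbers are positive. We claim that
$$F(z):=\cos(tz)-1+az^2+b(1-\cos z)\ge0\qquad\text{for all }z\in\mathbb R.$$

Both $F$ and $F'$ vanish at $0$ and at $\pi$, and $F'''(z)=t^3\sin(tz)-b\sin z$. The ratio $\sin z/\sin(tz)$ is strictly decreasing on $(0,\pi)$, because $z\cot z$ is. Hence $F'''$ has at most one zero in $(0,\pi)$ and is positive to the right of it.

By Rolle's theorem, $F''$ has two zeros in $(0,\pi)$, and the zero of $F'''$ lies between them. It follows that $F''(\pi)>0$, so $F$ is positive just to the left of $\pi$. A zero of $F$ in $(0,\pi)$ would give four zeros of $F'$ in $[0,\pi]$, and hence two zeros of $F'''$ in $(0,\pi)$. This is impossible, so $F\ge0$ on $[0,\pi]$.

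For $u\ge0$,
$$F(\pi+u)-F(\pi-u)=2\sin(\pi t)\big(tu-\sin(tu)\big)\ge0.$$
Since $F$ is even, non-negativity on $[-R,R]$ with $R\ge\pi$ implies non-negativity on $[-R-2\pi,R+2\pi]$. The claim follows by induction.

Taking expectations in $F(Z)\ge0$ gives
$$\kappa(\mathbf x)\ge1-\frac{a\pi^2}2-b=\frac{1+\cos\pi t}2=\cos^2\big(\|\mathbf x\|/\sqrt2\big).$$
Finally, $\cos^2(\mathbf u^\top\mathbf x/\sqrt2)=\frac12+\frac12\cos(\sqrt2\,\mathbf u^\top\mathbf x)$ is a non-negative kernel with gradient covariance $\mathbf u\mathbf u^\top\preceq\mathbf I$, and it gives equality along $\mathbf u$. □
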